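# How large must the weights be for the greedy algorithm to fail?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bang-Jensen, Gutin and Yeo characterized the independence systems on which the greedy algorithm may return the unique worst base when the weights come from $\{1,\ldots,r\}$. We extend their theorem to all finite sets of non-negative weights, all greedy-type algorithms and all values of the domination number. For the greedy algorithm we also characterize failure under unrestricted non-negative weights. In rank $k\ge3$, such a failure is possible only if it is possible with positive integer weights at most $2(k-1)^{k-2}+2$, and this bound is sharp up to an absolute constant factor. For the symmetric TSP on $n\ge4$ vertices, we show that the greedy tour can be the unique worst one if and only if at least $n-2$ distinct weights are available. We also find the exact domination number of the greedy algorithm with restricted weights for the asymmetric TSP and the assignment problem.

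*Keywords:* Greedy algorithm; Independence system; Domination number; Traveling salesman problem

## 1. Introduction

A greedy solution can be worse than every other feasible solution. Gutin, Yeo and Zverovich [8] showed this for the traveling salesman problem (TSP), and Gutin and Yeo [6] gave a sufficient condition for it in uniform independence systems; see also [7] for the symmetric TSP. Bendall and Margot [3] gave a sufficient condition covering all greedy-type algorithms, a class that goes back to Gutin, Vainshtein and Yeo and includes the nearest neighbor heuristic. Multidimensional assignment is treated in [5]. These results belong to domination analysis [4], which counts the solutions that are no better than the one a heuristic returns.

The closest work to ours is that of Bang-Jensen, Gutin and Yeo [2]. Their main theorem gives a necessary and sufficient condition for the greedy algorithm to be able to return the unique worst base with weights from $\{1,\ldots,r\}$. It does not treat other sets of weights, and it does not say how large $r$ must be before the condition detects every system on which such a failure can occur.

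We settle both points. Theorem 3.1 extends the characterization to any finite set of non-negative weights, any greedy-type algorithm and any domination number. Our main results, Theorems 3.3 and 3.6, concern the greedy algorithm with unrestricted non-negative weights. They give a criterion for failure that involves no weights, and show that the range needed to detect all failures in rank $k$ is $\Theta(k^{k-2})$. For uniform systems, the ratio of our upper and lower bounds tends to $e^2$.

We then turn to particular problems. For the symmetric TSP, it is shown in [2] that $\lfloor (n-1)/2\rfloor$ distinct weights never suffice for failure, while $1,\ldots,n-1$ do. Theorem 4.1 closes this gap: for $n\ge4$ the threshold is exactly $n-2$, whatever the values of the weights. Theorem 4.2 and Proposition 5.1 give exact domination numbers for the asymmetric TSP and the assignment problem.

The proof of Theorem 3.1 builds on the idea in [2,6] of giving each element the least weight compatible with a given run. Bounding integer weights by Cramer's rule is classical in threshold logic [10], where matching lower bounds are also known [1,9]. We do not use those bounds. Our estimates rely on the nested structure of greedy runs and on an explicit construction.

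The practical conclusion is that, for a general system, even exhaustive tests with small integer weights may miss the worst behavior of the greedy algorithm.

## 2. Terminology and notation

An *independence system* $(E,\mathscr F)$ consists of a finite set $E$ and a non-empty family $\mathscr F$ of *independent* subsets of $E$, closed under taking subsets. We assume that every element lies in an independent set. The maximal independent sets are the *bases*. The *rank* is the largest size of a base, and the system is *uniform* if all bases have this size. Weights are non-negative reals, $w(S)=\sum_{e\in S}w(e)$, and a base of minimum weight is sought.

For $S\in\mathscr F$, put $I(S)=\{e\notin S: S\cup\{e\}\in\mathscr F\}$. Then $I(\emptyset)=E$, and $I(S)$ shrinks as $S$ grows.

A *greedy-type algorithm* $H$ is specified by a non-empty set $H(S)\subseteq I(S)$, not depending on the weights, for each independent set $S$ that is not a base. Starting from $\emptyset$, it repeatedly adds to its current set $S$ a lightest element of $H(S)$, breaking ties arbitrarily. The *greedy algorithm* is the case $H=I$. A *run* of $H$ is an ordering $x_1,\ldots,x_b$ of a base such that $x_i\in H(X_{i-1})$ for all $i$, where $X_i=\{x_1,\ldots,x_i\}$.

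For a set $W$ of weights, the *domination number* $\operatorname{dom}(H,W)$ is the minimum number of bases $B'$ with $w(B')\ge w(B)$, taken over all $w:E\to W$ and all bases $B$ that $H$ may output for $w$. The base $B$ itself is counted. We say that $H$ *fails on* $W$ if $\operatorname{dom}(H,W)=1$, that is, if it may output the unique worst base.

We use two facts about the greedy algorithm.

(G1) If it adds $x$ to its current set $S$, then every element of $I(S)$ has weight at least $w(x)$. In particular, it selects elements in non-decreasing order of weight.

(G2) If it outputs $B$ and $B'$ is another base, then every $e\in B'-B$ has weight at least $\min\{w(x):x\in B-B'\}$.

To see (G2), note that $e$ is available when the first element of $B-B'$ is selected.

## 3. Characterization

Fix a run $x_1,\ldots,x_b$ of $H$ with base $B$. For $P\subseteq B$, let
$$N(P)=\bigcup_{x_i\in P}H(X_{i-1}).$$
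Call $P$ *closed* if $N(P)\cap B=P$.

**Theorem 3.1.** *Let $H$ be a greedy-type algorithm for an independence system, let $W=\{a_1<\cdots<a_r\}$ be a set of non-negative reals, and let $t\ge1$. Then $\operatorname{dom}(H,W)\le t$ if and only if there are a run of $H$, with base $B$, and closed sets $P_1\supseteq\cdots\supseteq P_{r-1}$ such that all but at most $t$ bases $B'$ satisfy*
$$a_1(|B|-|B'|)+\sum_{j=1}^{r-1}(a_{j+1}-a_j)\bigl(|P_j|-|N(P_j)\cap B'|\bigr)>0. \tag{1}$$

**Proof.** Given a run and a chain of closed sets, define
$$w^*(e)=a_1+\sum_{j:\ e\in N(P_j)}(a_{j+1}-a_j).$$
The sets $N(P_j)$ are nested, so $w^*$ takes values in $W$. The left side of (1) equals $w^*(B)-w^*(B')$. If $x_i\in N(P_j)$, then $x_i\in P_j$, and hence $H(X_{i-1})\subseteq N(P_j)$. Thus $x_i$ is a lightest element of $H(X_{i-1})$, and $H$ may follow the run. This proves sufficiency.

Conversely, suppose that $H$ follows a run for $w:E\to W$ and outputs $B$, and that at most $t$ bases have weight at least $w(B)$. Put $P_j=\{x\in B:w(x)>a_j\}$. Every element of $N(P_j)$ has weight greater than $a_j$. Hence each $P_j$ is closed, and $w^*\le w$ with equality on $B$. It follows that (1) holds whenever $w(B')<w(B)$. □

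For the greedy algorithm, every ordering of a base is a run, the closed sets are the sets $B-X_i$, and $N(B-X_i)=I(X_i)$. So we choose a base $B$ and a chain $A_1\subseteq\cdots\subseteq A_{r-1}\subseteq B$, and (1) becomes
$$a_1(|B|-|B'|)+\sum_{j=1}^{r-1}(a_{j+1}-a_j)\bigl(|B-A_j|-|I(A_j)\cap B'|\bigr)>0. \tag{2}$$
Take $t=1$ and $a_j=j$, and put $A_0=\emptyset$ and $A_r=B$. The condition is then that
$$\sum_{j=0}^{r-1}|I(A_j)\cap B'|<\sum_{j=1}^{r}j\,|A_j-A_{j-1}|$$
for all bases $B'\ne B$, which is the main theorem of [2].

To pass to unrestricted weights, we need small integer solutions of systems such as (2).

**Lemma 3.2.** *Let $K\ge1$ be an integer, let $\beta\in\mathbb Z^q$, and let $\mathscr N$ be a set of integer vectors $\nu$ with $K\ge\nu_1\ge\cdots\ge\nu_q\ge0$. Suppose that the inequalities $(\beta-\nu)\cdot d>0$, $\nu\in\mathscr N$, have a real solution $d\ge0$. Then they have a non-negative integer solution that either is zero or has sum at most $K^{\ell-1}$, where $\ell$ is the number of its non-zero entries.*

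**Proof.** If $\mathscr N$ is empty, take $d=0$. Otherwise the polyhedron
$$\{d\ge0:(\beta-\nu)\cdot d\ge1\text{ for all }\nu\in\mathscr N\}$$
has a vertex $d^*\neq0$. Delete the coordinates in which $d^*$ vanishes, and let $\ell$ coordinates remain. Then $Gd^*=\mathbf 1$ for a non-singular $\ell\times\ell$ matrix $G$ with rows of the form $\beta-\nu$. By Cramer's rule, $d=|\det G|\,d^*$ is an integer solution.

Let $M$ be the matrix of the corresponding rows $\nu$. We have
$$\sum_j d_j=|\det G|\;\mathbf 1^TG^{-1}\mathbf 1
=\left|\det\begin{pmatrix}G&\mathbf 1\\ \mathbf 1^T&0\end{pmatrix}\right|
=\left|\det\begin{pmatrix}M&\mathbf 1\\ \mathbf 1^T&0\end{pmatrix}\right|.$$
The last step subtracts $\beta_j$ times the last column from column $j$, for each $j$, and changes signs.

The last determinant is an affine function of each row of $M$. Each such row is a convex combination of vectors $(K,\ldots,K,0,\ldots,0)$, including the zero vector. We may therefore replace the rows, one at a time, by vectors of this form without decreasing the absolute value of the determinant.

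Now divide the first $\ell$ columns by $K$, multiply the last row by $K$, and move the last column to the front. This divides the absolute value by $K^{\ell-1}$ and gives a $0/1$ matrix in which the ones of each row are consecutive. Such a matrix has determinant $0$ or $\pm1$ (see [11]). □

**Theorem 3.3.** *For an independence system of rank $k\ge3$, the following are equivalent.*

(a) *For some non-negative real weights, the greedy algorithm may output the unique worst base.*

(b) *For some non-negative real weights, the greedy algorithm meets no ties and outputs the unique worst base.*

(c) *Some base $B$ has an ordering $x_1,\ldots,x_b$ such that, for every probability distribution $\mu$ on the other bases, there is a $j\in\{0,\ldots,b-1\}$ with*
$$\sum_{B'\ne B}\mu(B')\,|I(X_j)\cap B'|<b-j.$$

(d) *The greedy algorithm fails on $\{1,2,\ldots,2(k-1)^{k-2}+2\}$.*

*If the system is uniform, the largest weight in* (d) *can be replaced by $(k-1)^{k-2}+2$.*

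**Proof.** All four statements hold if there is only one base, so assume that there are at least two. Clearly (b) and (d) each imply (a). Given weights and a run as in (a), add $i\varepsilon$ to the weight of $x_i$ and $(b+1)\varepsilon$ to every weight outside the output. For small $\varepsilon>0$ this gives (b).

For an ordered base $B$ and $0\le j<b$, put
$$g_j(B')=b-j-|I(X_j)\cap B'|,$$
and consider the system
$$\sum_{j=0}^{b-1}d_j\,g_j(B')>0\quad\text{for all bases }B'\ne B,\qquad d\ge0. \tag{3}$$
For $d\ge0$, let $w_d(e)$ be the sum of the $d_j$ with $e\in I(X_j)$. The greedy algorithm may follow the given ordering for $w_d$, and the sum in (3) equals $w_d(B)-w_d(B')$.

Conversely, suppose that it follows this ordering for $w$. Put $d_0=w(x_1)$ and $d_j=w(x_{j+1})-w(x_j)$ for $j\ge1$. By (G1), $d\ge0$ and $w_d\le w$, with equality on $B$. Thus (a) holds if and only if (3) is solvable for some ordered base.

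By the minimax theorem, (3) is unsolvable if and only if some distribution $\mu$ satisfies $\sum_{B'}\mu(B')g_j(B')\le0$ for all $j$. Hence (a) and (c) are equivalent.

It remains to deduce (d) from the solvability of (3). An integer solution with $d_0\ge1$ gives weights $w_d$ in $\{1,\ldots,\sum_jd_j\}$, so we look for such a solution with small sum.

First, $I(X_{b-1})=\{x_b\}$. Indeed, if $e$ were another element of this set, a base containing $X_{b-1}\cup\{e\}$ would have $g_j\le0$ for all $j$, contrary to (3). Since there are at least two bases, it follows that $b\ge2$. Moreover,
$$g_{b-1}(B')=\begin{cases}0&\text{if }x_b\in B',\\ 1&\text{otherwise,}\end{cases}
\qquad g_j(B')\ge2-k\quad(0\le j\le b-2). \tag{4}$$
If $x_b\in B'$, the numbers $|I(X_j)\cap B'|-1$ are non-increasing in $j$ and lie between $0$ and $k-1$. So Lemma 3.2, with $K=k-1$ and $\beta_j=b-j-1$, applies to the inequalities of such bases.

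*Case 1: $b=k$.* Here $g_0(B')=k-|B'|\ge0$. The inequalities of the bases with $g_0=g_{k-1}=0$ involve only $d_1,\ldots,d_{k-2}$. By Lemma 3.2, they have a non-negative integer solution with sum $\rho\le(k-1)^{k-3}$. By (4), setting $d_0=d_{k-1}=(k-2)\rho+1$ satisfies all the remaining inequalities. The total is
$$(2k-3)\rho+2\le2(k-1)^{k-2}+2.$$
A uniform system always falls under this case and has $g_0=0$ for every base. We may then take $d_0=1$, and the total is $(k-1)\rho+2\le(k-1)^{k-2}+2$.

*Case 2: $b<k$.* The inequalities of the bases containing $x_b$ involve only $d_0,\ldots,d_{b-2}$, which are at most $k-2$ variables. Take the solution given by Lemma 3.2. If $d_0=0$, it has at most $k-3$ non-zero entries. In that event multiply it by $k-1$ and then set $d_0=1$. By (4), each left side is then at least $(k-1)+(2-k)=1$.

In either event we have a solution with $d_0\ge1$ and sum $\rho\le(k-1)^{k-3}+1$. Setting $d_{b-1}=(k-2)\rho+1$ satisfies the inequalities of the bases that avoid $x_b$. The total is
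$$(k-1)\rho+1\le(k-1)^{k-2}+k\le2(k-1)^{k-2}+2.\qquad\square$$

In uniform systems, a similar bound holds for every domination number.

**Corollary 3.4.** *In a uniform system of rank $k\ge2$, every greedy-type algorithm $H$ and every finite set $W$ of weights satisfy*
$$\operatorname{dom}(H,\{1,\ldots,k^{k-1}+1\})\le\operatorname{dom}(H,W).$$
*For the greedy algorithm, $k^{k-1}$ can be replaced by $k^{k-2}$.*

**Proof.** Take a run and a chain given by Theorem 3.1 for $t=\operatorname{dom}(H,W)$. The first term of (1) vanishes. After discarding empty sets $P_j$ and merging the terms of equal sets, $q\le k$ terms remain. For the greedy algorithm we may also discard $P_j=B$, which contributes zero, so that $q\le k-1$. If $q=0$, no base satisfies (1) and there is nothing to prove.

Otherwise apply Lemma 3.2, with $K=k$, to the bases satisfying (1). It gives integer coefficients $d_j$ with sum at most $k^{q-1}$. Form a new chain by repeating each $P_j$ exactly $d_j$ times and appending empty sets. With consecutive integer weights, these bases still satisfy (1). □

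We now show that Theorem 3.3 is sharp up to a constant factor. The first step is to encode linear inequalities in an independence system, in a way that leaves the greedy algorithm no other means of failing.

Let $m\ge2$, and let $C$ be a set of non-negative integer vectors $c=(c_1,\ldots,c_m)$ with sum $m$, at least one of which has $c_m>0$. Call a real vector $u$ *admissible* if $0\le u_1\le\cdots\le u_m$ and $c\cdot u<\sum_iu_i$ for all $c\in C$.

**Lemma 3.5.** *Let $k=m+1$. There is a uniform system of rank $k$ on $k^2+k-1$ elements with the following properties.*

(a) *If an admissible vector exists, the greedy algorithm fails on some set of at most $k$ weights.*

(b) *If the greedy algorithm fails on $W$, then $W$ contains the entries of an admissible vector $u$ and a number $v>ku_m-\sum_iu_i$.*

**Proof.** Let $E$ be the disjoint union of an $m$-set $B_0$, a singleton $\{z\}$, and sets $L_1,\ldots,L_m$ of size $k+1$. The bases are $B=B_0\cup\{z\}$ and the following $k$-sets.

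*Type 1:* $X\cup Y$, where $X\subseteq B_0$, $Y\subseteq L_i$ and $|X|\le i-1$ for some $i$.

*Type 2:* $\{z\}\cup Y_1\cup\cdots\cup Y_m$, where, for some $c\in C$, we have $Y_i\subseteq L_i$ and $|Y_i|=c_i$ for all $i$.

To prove (a), let $u$ be admissible and write $B_0=\{y_1,\ldots,y_m\}$. Give weight $u_i$ to $y_i$ and to all of $L_i$, and give weight $ku_m+1$ to $z$. Once $y_1,\ldots,y_{i-1}$ have been selected, no element of $L_j$ with $j<i$ is available. So the greedy algorithm may select $y_1,\ldots,y_m$, and it must then select $z$. Bases of type 1 have weight at most $ku_m<w(B)$. Bases of type 2 are lighter than $B$ by admissibility.

To prove (b), suppose that the output $B^*$ for $w:E\to W$ is the unique worst base. If $B^*\ne B$, then $B^*$ contains an element $e$ of some $L_i$ and misses some $e'\in L_i$. Replacing $e$ by $e'$ gives a base, which is at least as heavy by (G2). Hence $B^*=B$.

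Label $B_0$ so that the weights $u_i=w(y_i)$ are non-decreasing, and put $v=w(z)$. Each $e\in L_i$ lies in a base of type 1 with $X=\{y_1,\ldots,y_{i-1}\}$. Each $e\in L_m$ also lies in a base of type 2. Thus (G2) gives
$$w(e)\ge\min\{u_i,v\}\quad(e\in L_i),\qquad w(e)\ge u_1\quad(e\in L_m).$$
If $v\le u_m$, any two elements of $L_m$ have total weight at least $v+u_1$. Together with $y_2,\ldots,y_m$ they form a base at least as heavy as $B$, a contradiction.

So $v>u_m$, and $w(e)\ge u_i$ for all $e\in L_i$. Comparing $B$ with the bases of type 2 shows that $u$ is admissible. Comparing it with a $k$-subset of $L_m$ gives $ku_m<v+\sum_iu_i$. □

**Theorem 3.6.** *For every $k\ge6$ there is a uniform system of rank $k$ on $k^2+k-1$ elements on which the greedy algorithm fails on some set of at most $k$ weights, but does not fail on $\{1,\ldots,r\}$ for any*
$$r\le(k-2)(k-4)(k-3)^{k-4}.$$

**Proof.** Put $s=k-3$, $p=s+1$, $m=p+1$ and $\alpha=s-(-1)^s$. In the $m$ variables $\xi_0,\ldots,\xi_p$, with sum $\sigma$, consider the forms
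$$\begin{aligned}
f_1&=s\xi_1+2\xi_0,\\
f_i&=s\xi_i+\xi_{i-1}+\xi_0\qquad(2\le i\le s-1),\\
f_s&=\alpha\xi_s+(p-\alpha)\xi_{s-1}+\xi_0,\\
f_p&=p\xi_p+\xi_s.
\end{aligned}$$
Each form has non-negative integer coefficients with sum $m$, and every variable occurs in some form. Define
$$\varepsilon=\frac{p}{\alpha s^{s-1}},\qquad
\lambda_i=1-\varepsilon(-s)^{i-1}\quad(1\le i\le s-1),\qquad
\lambda_s=\frac s\alpha,\qquad\lambda_p=1.$$
All $\lambda_i$ are positive, because $\varepsilon s^{s-2}=p/(\alpha s)<1$ for $s\ge3$. Let $\Lambda=\sum_i\lambda_i$.

In $\sum_i\lambda_if_i$, each of $\xi_1,\ldots,\xi_p$ has coefficient $p$. For $\xi_i$ with $1\le i\le s-2$, this follows from $s\lambda_i+\lambda_{i+1}=p$. For $\xi_{s-1}$ the coefficient is
$$s\lambda_{s-1}+(p-\alpha)\lambda_s=s-(-1)^s\frac p\alpha+\frac{ps}\alpha-s=p.$$
For $\xi_s$ it is $\alpha\lambda_s+1=p$, and for $\xi_p$ the claim is immediate. The coefficient of $\xi_0$ is $\Lambda-1+\lambda_1=\Lambda-\varepsilon$.

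Setting all variables equal to $1$ gives $m\Lambda=p^2+\Lambda-\varepsilon$, so $\Lambda=p-\varepsilon/p$. We obtain the identity
$$\sum_{i=1}^p\lambda_i(\sigma-f_i)=\frac\varepsilon p\,(m\xi_0-\sigma). \tag{5}$$

The inequalities $f_i<\sigma$ have a common solution. To find one, put $\xi_0=1$ and solve $f_1=0,\ldots,f_p=0$ successively for $\xi_1,\ldots,\xi_p$. Then (5) gives $p\sigma=\varepsilon m/p>0$. Adding a constant to all variables does not change $\sigma-f_i$, so we may make the solution positive.

Order the coordinates so that this solution is non-decreasing, and let $C$ consist of the coefficient vectors of the forms in that order. By Lemma 3.5(a), the greedy algorithm fails on the resulting system with some set of at most $k$ weights.

Suppose that it fails on $\{1,\ldots,r\}$. Lemma 3.5(b) gives positive integers $\xi_0,\ldots,\xi_p$ with $\sigma-f_i\ge1$ for all $i$ and $r>k\max_i\xi_i-\sigma$. By (5),
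$$m\xi_0-\sigma\ge\frac{p\Lambda}{\varepsilon}=p\alpha s^{s-1}-1.$$
Therefore
$$r>\xi_0+(m\xi_0-\sigma)\ge p\alpha s^{s-1}\ge(s+1)(s-1)s^{s-1},$$
which is the stated bound. □

**Remarks.** 1. The bound in Theorem 3.6 is $(e^{-2}+o(1))(k-1)^{k-2}$. So the least range that detects all failures in rank $k$ is $\Theta(k^{k-2})$, both for uniform and for arbitrary systems. We do not determine the leading constant.

2. Theorem 3.6 also shows that the factors $a_{j+1}-a_j$ in (2) are essential. In general, failure depends on the spacing of the weights as well as on their number.

## 4. Applications to TSP

In the symmetric TSP (STSP) and the asymmetric TSP (ATSP), the bases are the *tours*, that is, the Hamilton cycles of the complete graph or digraph on $n$ vertices. For these problems, only the number of available weights turns out to matter for failure.

The next proof refines the edge exchange and the chain of paths used in [2, Theorem 4.1].

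**Theorem 4.1.** *Let $n\ge4$ and let $W$ be a finite set of weights. The greedy algorithm for STSP on $n$ vertices fails on $W$ if and only if $|W|\ge n-2$.*

**Proof.** Suppose that the greedy tour $T$ is the unique worst tour, and orient it in either direction. Let $xy$ and $x'y'$ be vertex-disjoint edges of $T$, written in this direction. Replacing them by $xx'$ and $yy'$ gives another tour, which must be lighter. By (G2), both new edges have weight at least $\min\{w(xy),w(x'y')\}$. Consequently
$$w(xy)\ne w(x'y')\qquad\text{and}\qquad w(yy')<\max\{w(xy),w(x'y')\}. \tag{6}$$
Among any three edges of $T$ two are disjoint, so no weight occurs more than twice on $T$.

Let $a$ be a weight on $T$ other than the largest, and let $A$ consist of the edges of $T$ of weight at most $a$. We claim that $A$ is a path. Otherwise, let $xy$ and $x'y'$ be the last edges of two of its components. Then $yy'\in I(A)$, so $w(yy')>a$ by (G1). This contradicts (6).

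Suppose now that $a$ is neither the smallest nor the largest weight on $T$, and that it occurs twice. The edges of $T$ lighter than $a$ form a non-empty subpath $A^-$ of $A$. The two edges of weight $a$ share a vertex by (6), so they lie on the same side of $A^-$ in $A$. After reversing the orientation if necessary, $A$ has consecutive vertices $x,y,x',y'$, where $xy$ is the last edge of $A^-$ and $w(x'y')=a$. Then $yy'\in I(A^-)$, so $w(yy')\ge a$, again contradicting (6).

Thus only the smallest and the largest weight can be repeated on $T$, and $|W|\ge n-2$.

For the converse we may assume that $|W|=n-2$. Let $T=v_0v_1\ldots v_{n-1}v_0$. For $1\le j\le n-3$, let $A_j$ be the path $v_0v_1\ldots v_{j+1}$, and put $S_j=\{v_1,\ldots,v_j\}$. The set $I(A_j)$ contains neither $v_0v_{j+1}$ nor any edge meeting $S_j$. A tour $T'$ has at least $j+1$ edges meeting $S_j$, with equality only if the vertices of $S_j$ are consecutive on $T'$. Hence
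$$|I(A_j)\cap T'|\le n-j-1=|T-A_j|. \tag{7}$$

Suppose that equality holds for every $j$. Then each $S_j$ is consecutive on $T'$, and $T'$ avoids $v_0v_2,\ldots,v_0v_{n-2}$. So the neighbors of $v_0$ on $T'$ are $v_1$ and $v_{n-1}$. Traverse $T'$ from $v_0$ towards $v_1$. The first $j$ vertices after $v_0$ must form $S_j$, for each $j\le n-3$, and the last one is $v_{n-1}$. Therefore $T'=T$.

Every other tour thus makes some inequality (7) strict and satisfies (2). The result follows from Theorem 3.1. □

For ATSP we can determine the domination number for every number of weights. For $1\le r\le n$, let $n_1,\ldots,n_r$ be integers with sum $n$, each equal to $\lfloor n/r\rfloor$ or $\lceil n/r\rceil$.

**Theorem 4.2.** *Let $n\ge3$ and $|W|=r\le n$. For ATSP on $n$ vertices, the greedy algorithm has domination number*
$$\operatorname{dom}(I,W)=\prod_{j=1}^r(n_j-1)!.$$

**Proof.** Write $W=\{a_1<\cdots<a_r\}$. Let $T$ be a greedy tour and let $C_j$ be its set of arcs of weight $a_j$. Put $\varphi(0)=1$ and $\varphi(i)=(i-1)!$ for $i\ge1$.

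Starting from $T$, process $j=r,r-1,\ldots,1$ as follows. If $C_j\ne\emptyset$, delete $C_j$ from the current tour and join the resulting $|C_j|$ paths, some of which may be single vertices, into a tour. This can be done in $\varphi(|C_j|)$ ways. The new tour contains $C_1\cup\cdots\cup C_{j-1}$, so each inserted arc has weight at least $a_j$ by (G1).

The inserted arcs have the same tails as the arcs of $C_j$ and are never removed later. Different choices therefore give different final tours, and at least $\prod_j\varphi(|C_j|)$ tours have weight at least $w(T)$. Since $\varphi(i+1)/\varphi(i)$ is non-decreasing, this product is at least $\prod_j\varphi(n_j)$.

For the upper bound we may assume that $r\ge2$. Let $T=v_0v_1\ldots v_n$ with $v_n=v_0$. Put $m_0=0$ and $m_j=n_1+\cdots+n_j$, and let $A_j$ consist of the first $m_j$ arcs of $T$. Every arc in $I(A_j)$ goes from $\{v_{m_j},\ldots,v_{n-1}\}$ to $\{v_{m_j+1},\ldots,v_n\}$. Hence $|I(A_j)\cap T'|\le n-m_j$ for every tour $T'$, and $T'$ violates (2) only if equality holds for all $j$.

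In that case, for each $j$, the arcs of $T'$ leaving $v_{m_{j-1}},\ldots,v_{m_j-1}$ enter $v_{m_{j-1}+1},\ldots,v_{m_j}$ in some order. As $T'$ contains no shorter cycle, these arcs form a path from $v_{m_{j-1}}$ to $v_{m_j}$ through the $n_j-1$ intermediate vertices. There are $(n_j-1)!$ such paths. Theorem 3.1 now gives the required bound. □

The product equals $1$ exactly when $r\ge\lceil n/2\rceil$, which recovers [2, Theorem 4.2]. With two weights it equals $(\lfloor n/2\rfloor-1)!\,(\lceil n/2\rceil-1)!$, an exponentially small fraction of all tours.

## 5. Applications to other problems

Let $s\ge2$ and let $V_1,\ldots,V_s$ be disjoint sets of $n$ vertices each. In the *$s$-dimensional assignment problem*, $E=V_1\times\cdots\times V_s$, and a set of tuples is independent if no two of them share a vertex. The case $s=2$ is the ordinary assignment problem. With unrestricted weights the greedy algorithm can fail here [5,6]. The following proposition covers restricted weights, with $n_1,\ldots,n_r$ as in Section 4.

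**Proposition 5.1.** *Let $|W|=r\le n$. For the $s$-dimensional assignment problem,*
$$\operatorname{dom}(I,W)=\prod_{j=1}^r(n_j!)^{s-1}.$$
*In particular, failure requires $n$ distinct weights, and any $n$ distinct weights suffice.*

**Proof.** Write $W=\{a_1<\cdots<a_r\}$. Let $B$ be a greedy base and let $C_j$ be its set of tuples of weight $a_j$. The vertices covered by $C_j$ can be partitioned into tuples in $(|C_j|!)^{s-1}$ ways. Every tuple on these vertices lies in $I(C_1\cup\cdots\cup C_{j-1})$, and so has weight at least $a_j$. Thus at least $\prod_j(|C_j|!)^{s-1}$ bases are as heavy as $B$. This product is smallest when the sizes $|C_j|$ are as equal as possible.

Conversely, split a base $B$ into blocks of sizes $n_1,\ldots,n_r$, and let $A_j$ be the union of the first $j$ blocks. Any base $B'$ has $|I(A_j)\cap B'|\le n-|A_j|$, with equality exactly when it matches the vertices not covered by $A_j$ among themselves. So $B'$ violates (2) exactly when it matches the vertices of each block among themselves. There are $\prod_j(n_j!)^{s-1}$ such bases, and Theorem 3.1 completes the proof. □

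## References

[1] N. Alon, V.H. Vu, Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs, J. Combin. Theory Ser. A 79 (1997) 133–160.

[2] J. Bang-Jensen, G. Gutin, A. Yeo, When the greedy algorithm fails, Discrete Optim. 1 (2004) 121–127.

[3] G. Bendall, F. Margot, Greedy-type resistance of combinatorial problems, Discrete Optim. 3 (2006) 288–298.

[4] F. Glover, A.P. Punnen, The travelling salesman problem: new solvable cases and linkages with the development of approximation algorithms, J. Oper. Res. Soc. 48 (1997) 502–510.

[5] G. Gutin, B. Goldengorin, J. Huang, Worst case analysis of Max-Regret, Greedy and other heuristics for multidimensional assignment and traveling salesman problems, J. Heuristics 14 (2008) 169–181.

[6] G. Gutin, A. Yeo, Anti-matroids, Oper. Res. Lett. 30 (2002) 97–99.

[7] G. Gutin, A. Yeo, The greedy algorithm for the symmetric TSP, Algorithmic Oper. Res. 2 (2007) 33–36.

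[8] G. Gutin, A. Yeo, A. Zverovich, Traveling salesman should not be greedy: domination analysis of greedy-type heuristics for the TSP, Discrete Appl. Math. 117 (2002) 81–86.

[9] J. Håstad, On the size of weights for threshold gates, SIAM J. Discrete Math. 7 (1994) 484–492.

[10] S. Muroga, I. Toda, S. Takasu, Theory of majority decision elements, J. Franklin Inst. 271 (1961) 376–418.

[11] A. Schrijver, Theory of Linear and Integer Programming, Wiley, Chichester, 1986.
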